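\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cost}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{\sffamily Convex schedules and the cost of removing the smoothing\\
in Gaussian smoothing gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian smoothing gradient descent (GSmoothGD) descends a smoothed objective
$f_\sigma$ while the radius $\sigma$ is taken to zero. We ask whether it ends
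at a value as low as the smoothed value at which it began. For arbitrary
non-convex $L$-smooth functions on $\R^d$, a slightly perturbed starting point
and small steps, the answer is asymptotically yes exactly when $\sigma^2$
decreases as a convex function of the iteration count. We also quantify the
loss. For every continuously differentiable schedule of $\sigma^2$ and every
step size $t<1/L$, we determine the asymptotic worst-case expected loss up to
a factor $1-1/d$. It is the value of a monotone regression problem for the
rate of decrease of $\sigma^2$. Convex schedules are the only optimal ones,
and they pay an explicit fraction, about $tL/2$, of the penalty in the existing
analysis. An extragradient step removes this fraction and leaves a loss of
order $1/K$ after $K$ iterations. The upper bounds rest on the fact that the
Laplacian of $f_\sigma$ governs both the change of value under a change of
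radius and the change of volume under a gradient step.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}
  \min_{x\in\R^d} f(x),
\end{equation}
where $f$ has an $L$-Lipschitz gradient and may have many local minima. A
common way to avoid poor local minima is to work with the Gaussian smoothing
\begin{equation}\label{eq:smooth}
  f_\sigma(x)=\pi^{-d/2}\int_{\R^d}f(x+\sigma\xi)\,e^{-\|\xi\|^2}\,d\xi
  =\E_{\xi\sim\N(0,I/2)}\,f(x+\sigma\xi),\qquad \sigma\ge0 .
\end{equation}
Starnes, Dereventsov and Webster \cite{SDW} study the resulting method,
GSmoothGD, for an arbitrary sequence of radii:
\begin{equation}\label{eq:gd}
  x_k=x_{k-1}-t\,g_k,\qquad g_k=\nabla f_{\sigma_k}(x_{k-1}),
  \qquad k=1,\dots,K .
\end{equation}
They view it as a method for minimizing $f_\sigma(x)$ jointly in $(\sigma,x)$.
In \cite[Section 4.2]{SDW} they also propose a test for a run that has stalled
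at a point $\bar x$. If $f_\sigma(\bar x)<f(\bar x)$, then $\bar x$ is not a
global minimizer, and one may raise the radius and continue.

The radius must eventually return to zero, and lowering it can raise the value
of $f_\sigma$. This leads to our question. \emph{When the smoothing is removed,
does GSmoothGD keep the value that it saw on the smoothed landscape?} In
particular, when the test succeeds, does the new run end anywhere better than
$\bar x$? For an initial radius $\sigma_0$, define the \emph{loss} of a run by
\begin{equation}
  \Lambda=f_{\sigma_K}(x_K)-f_{\sigma_0}(x_0).
\end{equation}
The descent inequality and \cite[Lemma 2.10]{SDW} give
\begin{equation}\label{eq:old}
  \Lambda+\frac t2\sum_{k=1}^K\|g_k\|^2
  \le\frac{Ld}{4}\sum_{k=1}^K|\sigma_{k-1}^2-\sigma_k^2|
  \qquad(t\le 1/L),
\end{equation}
which is the estimate behind \cite[Theorem 3.3]{SDW}. If the radii decrease to
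zero, the penalty on the right is $Ld\sigma_0^2/4$ for every schedule and every
$K$. This is the largest possible gap between $f$ and $f_{\sigma_0}$, so
\eqref{eq:old} never certifies an improvement on $\bar x$. It also cannot be
improved for all starting points, since equality holds for $f=-L\|x\|^2/2$ and
$x_0=0$.

We perturb the starting point once, by a small Gaussian, and leave the
iteration deterministic. The shape of the schedule then decides the answer.
\begin{itemize}
\item If $k\mapsto\sigma_k^2$ is convex and decreases to zero, the penalty is
multiplied by
\begin{equation}\label{eq:kappa}
  \kappa=\kappa(\eta)=
  \frac{\log\frac1{1-\eta^2}}{\log\frac{1+\eta}{1-\eta}}
  \in\Big[\frac\eta2,\eta\Big],\qquad \eta=tL\in(0,1),
\end{equation}
up to explicit terms that vanish as the schedule is slowed down
(Theorem~\ref{thm:upper}). An extragradient step replaces $\kappa$ by zero
(Theorem~\ref{thm:eg}).
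\item For a general schedule our bound is a monotone regression problem. It is
asymptotically attained, with $d-1$ in place of $d$ (Theorem~\ref{thm:sharp}).
So $\kappa$ is the best dimension-free constant, and every non-convex schedule
has a larger one.
\item With a convex schedule and small steps, a successful test leads to a
strictly better point with probability tending to one. Every other strictly
decreasing schedule has a fixed function on which the test succeeds at a local
minimizer and the iterates return to it (Theorem~\ref{thm:restart}).
\end{itemize}

The following informal calculation explains the role of convexity. Consider the
flow $\dot x=-\nabla f_\sigma(x)$, and let $\sigma^2/4$ decrease at a rate
$\epsilon$, which we call the cooling rate. Let $J$ be the Jacobian determinant
of the flow map. The heat equation and Liouville's formula give
\[
  \big(f_\sigma(x)\big)'=-\|\nabla f_\sigma\|^2-\epsilon\,\Delta f_\sigma,
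  \qquad (\log J)'=-\Delta f_\sigma .
\]
So the value can rise only while volume expands, and $\epsilon$ is the rate of
exchange between the two. Most starting points cannot undergo a large net
expansion without moving far, which lowers the value. Any further expansion
must undo an earlier contraction. Such a cycle raises the value precisely when
$\epsilon$ is larger during the expansion than during the contraction. A convex
schedule is one for which $\epsilon$ never increases.

\subsection{Paper organization}

Section~\ref{sec:background} fixes notation and states three lemmas.
Section~\ref{sec:main} contains the upper bounds on the loss and the matching
lower bound. Section~\ref{sec:update} applies them to the test of \cite{SDW},
and Section~\ref{sec:conclusions} lists what remains open. The lemmas are proved
in Appendix~\ref{app:background} and the theorems in Appendix~\ref{app:main}.

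\subsection{Related works}

The question comes from homotopy methods, and the technique comes from dynamical
systems and statistical mechanics. We discuss the two in turn.

\subsection*{Connections to Gaussian homotopy methods}

Along a differentiable path $x(\sigma)$ of local minimizers of $f_\sigma$, one
has $\frac{d}{d\sigma}f_\sigma(x(\sigma))=\frac\sigma2\Delta
f_\sigma(x(\sigma))\ge0$. Exact path following therefore has no loss. This
identity is well known; see Jo \cite[Lemma 4.7]{Jo} for a recent treatment.
Mobahi and Fisher \cite{MF} bound the value at the end of such a path. In
general the path need not exist. Guarantees on the final value of implementable
methods use structural assumptions, such as the $\sigma$-nice condition of
Hazan, Levy and Shalev-Shwartz \cite{HLS} or the local Polyak--\L ojasiewicz
condition of Gargiani et al.\ \cite{Gar}.

For general non-convex functions, Nesterov and Spokoiny \cite{NS}, Iwakiri et
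al.\ \cite{Iwa}, and the papers \cite{SDW,SW,SZRW} bound the time needed to find
an approximately stationary point. The single loop method SLGH$_r$ of
\cite{Iwa} is \eqref{eq:gd} with geometrically decreasing radii. Its schedule is
convex, so our upper bound for convex schedules applies to it.

\subsection*{Connections to dynamical systems and statistical mechanics}

Bounding an exponential moment by a change of variables along a deterministic
flow is the idea behind Jarzynski's equality \cite{Jar} and the fluctuation
theorem of Evans and Searles \cite{ES}. Rotskoff and Vanden-Eijnden \cite{RV}
use the Jacobians of dissipative flows for importance sampling.
Lemma~\ref{lem:volume} adapts this idea. Our lower bounds exploit delayed loss
of stability, in which a trajectory stays near an equilibrium long after it has
become unstable \cite{Nei}. This effect has been studied in continuous
algorithms for Ising problems \cite{Delay}. For a fixed objective, a random
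start avoids strict saddles \cite{Lee}, although escape can take exponential
time \cite{Du}. The extragradient step is due to Korpelevich \cite{Kor}.

\medskip
The closest results are \cite[Theorem 3.3]{SDW} and \cite[Theorem 3.4]{Iwa}.
Both charge each change of radius its largest possible effect on the value. We
charge it against the change of volume. As far as we know, this gives the first
bound on the loss of a single loop homotopy method with exact gradients that
tends to zero for all $L$-smooth functions, and the first characterization of
the schedules that allow one. Our results describe what the iteration
\eqref{eq:gd} does and make no claim of global optimality. If one only wants
some random point of mean value $f_{\sigma_0}(x_0)$, then \eqref{eq:smooth}
already supplies it.

\section{Background and preliminaries}\label{sec:background}

Throughout, $f:\R^d\to\R$ is $L$-smooth, meaning that $\nabla f$ is
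$L$-Lipschitz. Then every $f_\sigma$ is $L$-smooth \cite{NS}. We do not assume
that $f$ is bounded below. For matrices, $\|\cdot\|$ is the operator norm and
$\|\cdot\|_F$ is the Frobenius norm. We always write $\eta=tL$.

\begin{defn}
A \emph{schedule} is a deterministic sequence $\sigma_0,\dots,\sigma_K\ge0$.
We put
\[
  \epsilon_k=\frac{\sigma_{k-1}^2-\sigma_k^2}{4},\qquad
  \delta_k=\sigma_{k-1}-\sigma_k,\qquad Q=\sum_{k=1}^K\delta_k^2 .
\]
A \emph{profile} is a continuously differentiable function
$\tau:[0,1]\to[0,\infty)$. For each $K$ it defines the schedule
$\sigma_k^2=4\tau(k/K)$. Its \emph{cooling rate} is $\epsilon=-\tau'$.
\end{defn}

The first lemma is a discrete form of the heat equation, together with a
continuity estimate for the smoothed Hessian.

\begin{lem}\label{lem:heat}
Let $\sigma,\sigma'\ge0$, and let $\nabla f_\sigma$ be differentiable at $x$ and
$y$, as it always is when $\sigma>0$. Then
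\begin{enumerate}
\item[(a)] $f_\sigma(x)-f_{\sigma'}(x)\le
  -\frac14(\sigma'^2-\sigma^2)\,\Delta f_\sigma(x)
  +\frac{Ld}2(\sigma'-\sigma)^2$;
\item[(b)] $\sigma\,\|\nabla^2f_\sigma(x)-\nabla^2f_\sigma(y)\|_F
  \le\sqrt2\,L\|x-y\|$.
\end{enumerate}
\end{lem}

The second lemma compares the Laplacian with the change of volume in one step.
Part (a) is the source of the constant $\kappa$.

\begin{lem}\label{lem:det}
Let $H,H'$ be symmetric $d\times d$ matrices of norm at most $L$.
\begin{enumerate}
\item[(a)] If $0<\eta<1$, then $\eta/2\le\kappa\le\eta$ and
\[
  -\tr H\le\kappa Ld+\frac{L}{\artanh\eta}\log\det(I-tH).
\]
\item[(b)] If $0<\eta\le1/4$, then
\[
  -\tr H\le\frac1t\log\det\big(I-tH'(I-tH)\big)+2\sqrt d\,\|H-H'\|_F .
\]
\end{enumerate}
\end{lem}

The third lemma says that a typical trajectory cannot expand volume much
without moving far. The monotonicity of the weights is essential.

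\begin{lem}\label{lem:volume}
Let $T_1,\dots,T_K$ be bi-Lipschitz bijections of $\R^d$. Let
$x_0\sim\N(\bar x,s^2I)$ with $s>0$, and let $x_k=T_k(x_{k-1})$. Suppose $W>0$
and $W\ge w_1\ge\dots\ge w_K\ge0$. Then
\[
  Y=\sum_{k=1}^Kw_k\log|\det DT_k(x_{k-1})|
    -\frac14\sum_{k=1}^K\|x_k-x_{k-1}\|^2
\]
is defined almost surely, and $\E\,e^{Y/W}\le(1+2KW/s^2)^{d/2}$.
\end{lem}

\section{The loss of GSmoothGD for non-convex functions}\label{sec:main}

In this section $x_0\sim\N(\bar x,s^2I)$, where $\bar x\in\R^d$ and $s>0$ are
arbitrary. There is no other randomness.

\subsection{Upper bounds}

\begin{thm}[Loss of GSmoothGD]\label{thm:upper}
Run \eqref{eq:gd} with any schedule and with $0<\eta<1$. Choose any numbers
$W\ge\theta_1\ge\dots\ge\theta_K\ge0$ with $W>0$, and put
\[
  X=\Lambda+\frac t4\sum_{k=1}^K\|g_k\|^2
   -Ld\left(\sum_{k=1}^K\big(|\epsilon_k-\theta_k|+\kappa\theta_k\big)
   +\frac Q2\right).
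\]
Then
\begin{equation}\label{eq:moment}
  \E\,e^{tX/W}\le\Big(1+\frac{2KW}{s^2}\Big)^{d/2}.
\end{equation}
In particular $\E X\le\frac{Wd}{2t}\log(1+2KW/s^2)$, and $X$ exceeds this bound
by more than $\frac Wt\log\frac1p$ with probability at most $p$.
\end{thm}

The numbers $\theta_k$ belong to the analysis and not to the algorithm. The
choice $\theta_k=0$ returns the penalty in \eqref{eq:old}. If $\sigma_k^2$ is
convex and nonincreasing, we may take $\theta_k=\epsilon_k$, and the penalty is
multiplied by $\kappa$. A second gradient evaluation removes what is left.
Consider the extragradient iteration
\begin{equation}\label{eq:eg}
  g_k=\nabla f_{\sigma_k}(x_{k-1}),\qquad
  x_k=x_{k-1}-t\,\nabla f_{\sigma_k}(x_{k-1}-tg_k).
\end{equation}

\begin{thm}[Loss with an extragradient step]\label{thm:eg}
Run \eqref{eq:eg} with $0<\eta\le1/4$. Suppose that $W>0$ and
$W\ge\epsilon_1\ge\dots\ge\epsilon_K\ge0$. Then \eqref{eq:moment} holds for
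\[
  X=\Lambda+\frac t4\sum_{k=1}^K\|g_k\|^2-\frac52LdQ .
\]
\end{thm}

For a linearly decreasing radius we can take $W=\sigma_0^2/(2K)$, and
$Q=\sigma_0^2/K$. The two theorems then give the following bounds.

\begin{cor}\label{cor:linear}
Let $\sigma_k=\sigma_0(1-k/K)$. For $0<\eta<1$, GSmoothGD satisfies
\[
  \E f(x_K)\le\E f_{\sigma_0}(x_0)+\frac{Ld\sigma_0^2}4
  \left(\kappa+\frac2K+\frac{\log(1+\sigma_0^2/s^2)}{\eta K}\right).
\]
For $0<\eta\le1/4$, the iteration \eqref{eq:eg} satisfies the same bound with
$\kappa+2/K$ replaced by $10/K$.
\end{cor}

For fixed $s$, the expected loss is therefore $O(K^{-1/2})$ for GSmoothGD with
$\eta=K^{-1/2}$, and $O(1/K)$ for \eqref{eq:eg} with $\eta=1/4$. The size of the
perturbation enters only through a logarithm, and
$\E f_{\sigma_0}(x_0)\le f_{\sigma_0}(\bar x)+Lds^2/2$.

\begin{rem}[The logarithmic term is needed]
Take any schedule with $\sigma_K=0$, and let
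\[
  f(x)=-\frac{\lambda L}2\|x-\bar x\|^2,\qquad
  \lambda=\min\Big\{1,\frac{\log(1+\sigma_0^2/(4s^2))}{4\eta K}\Big\}.
\]
Each step of either method multiplies $x-\bar x$ by a positive factor that is at
most $e^{2\eta\lambda}$. Hence
\[
  \E\Lambda\ge\frac{\lambda Ld}4
  \big(\sigma_0^2-2s^2(e^{4\eta\lambda K}-1)\big)
  \ge\frac{\lambda Ld\sigma_0^2}8 .
\]
In particular, no schedule improves the order $1/K$ for \eqref{eq:eg}.
\end{rem}

\subsection{Sharpness for every schedule}

Let $\mathcal D$ be the set of nonincreasing functions
$\theta:[0,1]\to[0,\infty)$. For a profile $\tau$ with cooling rate $\epsilon$,
define
\begin{equation}\label{eq:cost}
  \Cost_\eta(\tau)=\inf_{\theta\in\mathcal D}\int_0^1
  \big(|\epsilon(u)-\theta(u)|+\kappa(\eta)\,\theta(u)\big)\,du .
\end{equation}
As $\eta\to0$, this tends to the $L^1$ distance from $\epsilon$ to $\mathcal D$.

\begin{thm}[Asymptotic worst-case loss]\label{thm:sharp}
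Fix $d\ge1$, $L>0$, $0<\eta<1$, $\bar x$, $s>0$ and a profile $\tau$. Let
$\mathcal E_K$ be the supremum of $\E\Lambda$ over all $L$-smooth $f$, for $K$
steps of \eqref{eq:gd}. Then
\[
  L(d-1)\,\Cost_\eta(\tau)\le\liminf_{K\to\infty}\mathcal E_K
  \le\limsup_{K\to\infty}\mathcal E_K\le Ld\,\Cost_\eta(\tau).
\]
Moreover $\Cost_\eta(\tau)\ge\kappa\,(\tau(0)-\tau(1))$, with equality if and
only if $\tau$ is convex and nonincreasing.
\end{thm}

The functions in the lower bound are bounded and depend on $K$. One coordinate
serves as a clock. It sets the curvature in the other $d-1$ coordinates
according to a solution of the problem dual to \eqref{eq:cost}.

\begin{example}
Let $[u-h,u+h]\subset[0,1]$. For $\theta\in\mathcal D$ we have
$\int|\epsilon-\theta|\ge\int_{u-h}^u(\theta-\epsilon)
+\int_u^{u+h}(\epsilon-\theta)$, and so
\[
  \Cost_\eta(\tau)\ge2\tau(u)-\tau(u-h)-\tau(u+h).
\]
Suppose $\tau$ decreases to zero, so that the penalty in \eqref{eq:old} is
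$Ld\,\tau(0)$. For the cosine schedule $\sigma=\sigma_0\cos(\pi u/2)$, the choice
$u=h=1/3$ gives $\Cost_\eta\ge\tau(0)/4$, however small the step. If the radius
is held at $\sigma_0$ for the first half of the run, then $u=h=1/2$ gives
$\Cost_\eta=\tau(0)$, the full penalty. A long initial phase at a fixed radius
can erase the randomness of $x_0$, so the perturbation should be applied after
such a phase.
\end{example}

\section{Updating the smoothing parameter}\label{sec:update}

We return to a run that has stalled at $\bar x$. We raise the radius to
$\sigma_0$, perturb the point, and lower the radius to zero along a profile. The
next theorem holds in every dimension, and its counterexample is a single
function that does not depend on $K$ or on the step size.

\begin{thm}[When raising the radius succeeds]\label{thm:restart}
Let $\tau$ be a strictly decreasing profile with $\tau(1)=0$, and let
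$x_0\sim\N(\bar x,\sigma_0^2I/K)$.
\begin{enumerate}
\item[(a)] Suppose $\tau$ is convex. There is a constant $C$, depending only on
$|\tau'(0)|/\tau(0)$, such that for all $L$-smooth $f$, all $\bar x$ and all
$K\ge2$,
\[
  \E\big(f(x_K)-f_{\sigma_0}(x_0)\big)_+\le CLd\sigma_0^2\cdot
  \begin{cases}
    \sqrt{\log K/K}&\text{for \eqref{eq:gd} with }\eta=\sqrt{\log K/K},\\
    \log K/K&\text{for \eqref{eq:eg} with }\eta=1/4 .
  \end{cases}
\]
In particular, if $f_{\sigma_0}(\bar x)<f(\bar x)$, then
$\mathbb P(f(x_K)<f(\bar x))\to1$.
\item[(b)] Suppose $\tau$ is not convex. For all $d\ge1$ and $L>0$ there are a
bounded $L$-smooth $f$, a strict local minimizer $\bar x$ of $f$ with
$f_{\sigma_0}(\bar x)<f(\bar x)$, and constants $r,c,K_0>0$, such that both
\eqref{eq:gd} and \eqref{eq:eg} satisfy
\[
  \|x_K-\bar x\|\le e^{-c\eta K}\|x_0-\bar x\|
\]
whenever $K\ge K_0$, $0<\eta\le1$ and $\|x_0-\bar x\|\le r$. In particular
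$\mathbb P(f(x_K)<f(\bar x))\to0$, however $\eta\in(0,1]$ is chosen for each $K$.
\end{enumerate}
\end{thm}

If $f_{\sigma_0}$ is strongly convex, one can first minimize it and take
$\bar x$ to be its minimizer. Part (a) then gives
$\E f(x_K)\le\min f_{\sigma_0}+o(1)$. This is the guarantee of exact path
following, with no assumption that a path exists. The next example shows that
GSmoothGD with a fixed step does not have this guarantee, even for a convex
profile and a fixed function.

\begin{example}[A function of Rastrigin type]
Fix $0<\eta\le1$. Let $\tau(u)=1-u$, let $\alpha=1-e^{-1}-\eta/200$, and put
\[
  f(x)=\frac L2\sum_{i=1}^d\Big(\frac\alpha2x_i^2+\cos x_i\Big).
\]
At $\sigma^2=4\tau$ we have
$f_\sigma(x)=\frac L2\sum_i(\frac\alpha2x_i^2+\alpha\tau+e^{-\tau}\cos x_i)$.
Since $e^{-1}<\alpha<1$, the function $f_{\sigma_0}$ is strongly convex with
minimizer $0$, while $0$ is a strict local maximizer of $f$. Also
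$f(0)=\min f_{\sigma_0}+Ld\eta/400$.

Step $k$ of \eqref{eq:gd} multiplies each coordinate by a number in
$[0,1-\eta h(k/K)]$, where $h(u)=(\alpha-e^{u-1})/2$. Here $|h|\le1/2$,
$\int_0^1h=-\eta/400$, and
\[
  \int_0^1h^2\ge\frac14\Big(\frac{1-e^{-2}}2-(1-e^{-1})^2\Big)>0.008 .
\]
Since $\log(1+z)\le z-z^2/3$ for $|z|\le1/2$, we get
$\int_0^1\log(1-\eta h)\le\eta^2(1/400-0.008/3)<0$. Hence, from \emph{every}
starting point, $x_K$ tends to the local maximizer $0$ as $K\to\infty$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

From a perturbed start, the worst-case cost of removing the smoothing has two
sources that persist as $K\to\infty$: increases in the cooling rate, and the
step size. Formula \eqref{eq:cost} accounts for both. A convex schedule removes
the first, and a small step or an extragradient step removes the second.

Three questions remain. We have not closed the gap between $d-1$ and $d$ in
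Theorem~\ref{thm:sharp}. We do not know the best rate for \eqref{eq:gd} when
both the step size and the schedule may depend on $K$. Finally, our proofs use
exact gradients of $f_\sigma$ and radii fixed in advance. They do not cover
Monte Carlo gradients or adaptive rules such as SLGH$_d$ of \cite{Iwa}.

\appendix
\section{Proofs of background results}\label{app:background}

\subsection*{Proof of Lemma~\ref{lem:heat}}

For $\sigma>0$, differentiating the Gaussian kernel in
$\nabla f_\sigma=(\nabla f)_\sigma$ gives
\begin{equation}\label{eq:hess}
  \nabla^2f_\sigma(x)=\frac2\sigma\,
  \E\big[\nabla f(x+\sigma\xi)\,\xi^T\big].
\end{equation}
Let $\varphi(\sigma)=f_\sigma(x)$. Its derivative
$\varphi'(\sigma)=\E\langle\nabla f(x+\sigma\xi),\xi\rangle$ is Lipschitz with
constant $L\,\E\|\xi\|^2=Ld/2$. By \eqref{eq:hess},
$\varphi'(\sigma)=\frac\sigma2\Delta f_\sigma(x)$. This also holds at
$\sigma=0$, where both sides vanish. Therefore
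\[
  \varphi(\sigma)-\varphi(\sigma')\le
  -\frac\sigma2(\sigma'-\sigma)\Delta f_\sigma(x)
  +\frac{Ld}4(\sigma'-\sigma)^2 .
\]
Part (a) follows from
$2\sigma(\sigma'-\sigma)=\sigma'^2-\sigma^2-(\sigma'-\sigma)^2$ and
$|\Delta f_\sigma|\le Ld$.

Part (b) is trivial for $\sigma=0$. Otherwise put
$V=\nabla f(x+\sigma\xi)-\nabla f(y+\sigma\xi)$. The coordinates of
$\sqrt2\,\xi$ are orthonormal in $L^2$. Bessel's inequality, applied to each
coordinate of $V$, gives
$2\|\E[V\xi^T]\|_F^2\le\E\|V\|^2\le L^2\|x-y\|^2$. Now use \eqref{eq:hess}.
\qed

\subsection*{Proof of Lemma~\ref{lem:det}}

The bounds on $\kappa$ follow by comparing the series
$-\log(1-\eta^2)=\sum_{j\ge1}\eta^{2j}/j$ and
$\eta\artanh\eta=\sum_{j\ge1}\eta^{2j}/(2j-1)$ term by term. The definition of
$\kappa$ gives
\begin{equation}\label{eq:chord}
  \log(1-\eta\lambda)=-(\lambda+\kappa)\artanh\eta
  \qquad\text{for }\lambda=\pm1 .
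\end{equation}
By concavity, the left side is at least the right side for all
$\lambda\in[-1,1]$. Summing over the eigenvalues of $H/L$ proves (a).

For (b), let $B_\rho=I-t(H+\rho(H'-H))(I-tH)$ for $0\le\rho\le1$. Then
$\|B_\rho-I\|\le5/16$, so $\det B_\rho>0$ and $\|B_\rho^{-1}\|\le16/11$. Since
$1-z+z^2\ge e^{-z}$ for $|z|\le1$, we have $\log\det B_0\ge-t\tr H$. Finally,
\[
  \Big|\frac d{d\rho}\log\det B_\rho\Big|
  =t\,\big|\tr\big((I-tH)B_\rho^{-1}(H'-H)\big)\big|
  \le t\cdot\frac54\cdot\frac{16}{11}\sqrt d\,\|H'-H\|_F .
\]
Integrating over $\rho$ proves (b). \qed

\subsection*{Proof of Lemma~\ref{lem:volume}}

We use three standard facts about a bi-Lipschitz bijection $T$ of $\R^d$
\cite[Chapters 2 and 3]{EG}. It is differentiable almost everywhere. It and its
inverse preserve null sets. It satisfies $\int(G\circ T)\,|\det DT|=\int G$ for
measurable $G\ge0$.

It follows that $Y$ is defined almost surely. By the chain rule,
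$J_k=\prod_{j\le k}|\det DT_j(x_{j-1})|$ is the Jacobian of $x_0\mapsto x_k$,
with $J_0=1$. Put $w_0=W$, $w_{K+1}=0$ and $\nu_k=(w_k-w_{k+1})/W$ for
$0\le k\le K$. The $\nu_k$ are nonnegative and sum to one. For every $k$ we have
$\sum_{j=1}^K\|x_j-x_{j-1}\|^2\ge\|x_k-x_0\|^2/K$. With $v=2KW$, summation by
parts therefore gives
\[
  \frac YW\le\sum_{k=0}^K\nu_k
  \Big(\log J_k-\frac{\|x_k-x_0\|^2}{2v}\Big).
\]
By convexity of the exponential, it suffices to bound
$\E[J_ke^{-\|x_k-x_0\|^2/(2v)}]$ for each $k$. The triangle and Cauchy--Schwarz
inequalities give
\[
  \frac{\|x_0-\bar x\|^2}{s^2}+\frac{\|x_k-x_0\|^2}{v}
  \ge\frac{\|x_k-\bar x\|^2}{s^2+v}.
\]
Changing variables from $x_0$ to $x_k$, we conclude that
\[
  \E\big[J_ke^{-\|x_k-x_0\|^2/(2v)}\big]
  \le(2\pi s^2)^{-d/2}\int e^{-\frac{\|x_k-\bar x\|^2}{2(s^2+v)}}J_k\,dx_0
  =\Big(1+\frac v{s^2}\Big)^{d/2},
\]
as required. \qed

\section{Proofs of main results}\label{app:main}

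Each update map $T_k$ in Theorems~\ref{thm:upper} and~\ref{thm:eg} is the
identity plus a map with Lipschitz constant less than one, so it is a
bi-Lipschitz bijection. The same holds for the inner step of \eqref{eq:eg}.
Hence all Hessians in the next two proofs exist and are symmetric almost surely,
even if $\sigma_k=0$.

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $H_k=\nabla^2f_{\sigma_k}(x_{k-1})$, so that $DT_k(x_{k-1})=I-tH_k$. The
descent inequality for $f_{\sigma_k}$ and Lemma~\ref{lem:heat}(a) give
\[
  f_{\sigma_k}(x_k)-f_{\sigma_{k-1}}(x_{k-1})
  \le-\frac t4\|g_k\|^2-\frac1{4t}\|x_k-x_{k-1}\|^2
     -\epsilon_k\tr H_k+\frac{Ld}2\delta_k^2 .
\]
Put $w_k=\theta_k\,\eta/\artanh\eta$. These weights are nonincreasing and lie in
$[0,W]$. Since $|\tr H_k|\le Ld$, Lemma~\ref{lem:det}(a) gives
\begin{align*}
  -\epsilon_k\tr H_k
  &\le Ld\,|\epsilon_k-\theta_k|-\theta_k\tr H_k\\
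  &\le Ld\big(|\epsilon_k-\theta_k|+\kappa\theta_k\big)
     +\frac{w_k}t\log\det(I-tH_k).
\end{align*}
Summing over $k$ yields $tX\le Y$, with $Y$ as in Lemma~\ref{lem:volume}. This
proves \eqref{eq:moment}. The last two claims follow from Jensen's and Markov's
inequalities. \qed

\subsection*{Proof of Theorem~\ref{thm:eg}}

Let $y_k=x_{k-1}-tg_k$ and $g_k'=\nabla f_{\sigma_k}(y_k)$. Let $H_k$ and $H_k'$
be the Hessians of $f_{\sigma_k}$ at $x_{k-1}$ and $y_k$. Then
$DT_k(x_{k-1})=I-tH_k'(I-tH_k)$. From $\|g_k'-g_k\|\le\eta\|g_k\|$ we get
$2\langle g_k,g_k'\rangle\ge(1-\eta^2)\|g_k\|^2+\|g_k'\|^2$. As $\eta\le1/4$,
\begin{equation}\label{eq:egdescent}
\begin{split}
  f_{\sigma_k}(x_k)-f_{\sigma_k}(x_{k-1})
  &\le-t\langle g_k,g_k'\rangle+\frac{t\eta}2\|g_k'\|^2\\
  &\le-\frac{3t}8\|g_k\|^2-\frac1{4t}\|x_k-x_{k-1}\|^2 .
\end{split}
\end{equation}
Next write $\epsilon_k=\sigma_k\delta_k/2+\delta_k^2/4$, where $\delta_k\ge0$.
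We use Lemma~\ref{lem:heat}(b) with the first term and
$\|H_k-H_k'\|_F\le2L\sqrt d$ with the second. This gives
\[
  2\sqrt d\,\epsilon_k\|H_k-H_k'\|_F
  \le\sqrt{2d}\,\eta\,\delta_k\|g_k\|+Ld\,\delta_k^2
  \le\frac t8\|g_k\|^2+(4\eta+1)Ld\,\delta_k^2 .
\]
By Lemmas~\ref{lem:heat}(a) and~\ref{lem:det}(b), it follows that
\[
  f_{\sigma_k}(x_{k-1})-f_{\sigma_{k-1}}(x_{k-1})
  \le\frac{\epsilon_k}t\log\det DT_k(x_{k-1})
  +\frac t8\|g_k\|^2+\frac52Ld\,\delta_k^2 .
\]
Add \eqref{eq:egdescent} and sum over $k$. We obtain $tX\le Y$ with
$w_k=\epsilon_k$, and Lemma~\ref{lem:volume} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Write $\Cost=\Cost_\eta(\tau)$ and $u_k=k/K$.

\paragraph{Step 1: the upper bound.}
We first show that $Q\to0$. Fix $\beta>0$. If $\tau(u_{k-1})\ge\beta$, then
\begin{equation}\label{eq:delta}
  \delta_k^2=\frac{16\epsilon_k^2}{(\sigma_{k-1}+\sigma_k)^2}
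  \le\frac{4\epsilon_k^2}{\tau(u_{k-1})},
\end{equation}
so these steps contribute $O(1/K)$ in total. For the other steps we use
$\delta_k^2\le4|\epsilon_k|$. For large $K$ they contribute at most
$4\int_{\{\tau\le2\beta\}}|\tau'|$. This tends to zero with $\beta$, because
$\tau'$ vanishes at every interior zero of $\tau$.

Given $\theta\in\mathcal D$, apply Theorem~\ref{thm:upper} with
$\theta_k=\int_{u_{k-1}}^{u_k}\theta$ and $W=(1+\theta(0))/K$. Since
$\epsilon_k=\int_{u_{k-1}}^{u_k}\epsilon$, we obtain
\[
  \mathcal E_K\le Ld\int_0^1\big(|\epsilon-\theta|+\kappa\theta\big)
  +\frac{LdQ}2+O(1/K).
\]
Let $K\to\infty$, and then take the infimum over $\theta$.

\paragraph{Step 2: the optimal profiles.}
We have $\kappa<1$ and
$|\epsilon-\theta|+\kappa\theta\ge\kappa\epsilon+(1-\kappa)|\epsilon-\theta|$.
Thus $\Cost\ge\kappa\int\epsilon=\kappa(\tau(0)-\tau(1))$. If equality holds,
then $\epsilon$ is an $L^1$ limit of elements of $\mathcal D$. Since $\epsilon$
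is continuous, it then belongs to $\mathcal D$. Conversely, if
$\epsilon\in\mathcal D$, then $\theta=\epsilon$ gives equality.

\paragraph{Step 3: choosing the curvature.}
Fix $\zeta>0$. We claim that there are $a\in C_c^\infty(\R)$ and $\gamma>0$ such
that $\max|a|<1$, $0<a(0)\le\zeta$, and
\begin{equation}\label{eq:a}
  -\int_0^1\epsilon a\ge\Cost-\zeta,\qquad
  P_a(u):=\int_0^u\log(1-\eta a)\le-\gamma u\quad(0\le u\le1).
\end{equation}
Divide $[0,1]$ into $m$ equal intervals, and let $e_j$ be the mean of $\epsilon$
on the $j$th. Take $m$ so large that the resulting step function is within
$\zeta/4$ of $\epsilon$ in $L^1$. Consider the linear program
\[
  \text{maximize }-\frac1m\sum_{j=1}^me_j\ell_j
  \quad\text{subject to}\quad|\ell_j|\le1,\quad
  \frac1m\sum_{i\le j}(\ell_i+\kappa)\ge0\quad(1\le j\le m).
\]
It is feasible and bounded. Attach multipliers $\nu_j\ge0$ to the partial sum
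constraints, and put $\theta_i=\sum_{j\ge i}\nu_j$. By duality its value is
\[
  \min_{\theta_1\ge\dots\ge\theta_m\ge0}\frac1m\sum_{j=1}^m
  \big(|e_j-\theta_j|+\kappa\theta_j\big)\ge\Cost-\zeta/4 .
\]
Take an optimal $\ell$. On the $j$th interval let $\lambda=1$ on the first
fraction $(1+\ell_j)/2$, and let $\lambda=-1$ on the rest. Then
$-\int\epsilon\lambda\ge\Cost-\zeta/2$. The function
$u\mapsto\int_0^u(\lambda+\kappa)$ is concave on each interval and nonnegative at
the endpoints. By \eqref{eq:chord}, $P_\lambda\le0$ on $[0,1]$.

For small $\rho>0$ define a step function $\tilde\lambda$ by
\[
  \log(1-\eta\tilde\lambda)
  =(1-\rho)\log(1-\eta\lambda)+\rho\log(1-\eta/2).
\]
Then $\max|\tilde\lambda|<1$, $-\int\epsilon\tilde\lambda>\Cost-\zeta$, and
$P_{\tilde\lambda}(u)\le\rho u\log(1-\eta/2)$. In particular $\tilde\lambda>0$ on
some interval $(0,2u_*)$. Approximate $\tilde\lambda$ in $L^1[0,1]$ by a function
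$a\in C_c^\infty(\R)$ with $\max|a|<1$, with $a>0$ on $[0,u_*]$, and with
$a(0)\le\zeta$. If the approximation is close enough, the first inequality in
\eqref{eq:a} holds and $P_a<0$ on $[u_*,1]$. Positivity of $a$ gives $P_a<0$ on
$(0,u_*]$ and $P_a'(0)<0$. So $P_a(u)/u$ extends to a negative continuous
function on $[0,1]$, which proves the claim.

\paragraph{Step 4: the objective.}
For $d=1$ the lower bound is attained by $f=0$. Let $n=d-1\ge1$. By scaling and
translation we may assume $L=1$ and $\bar x=0$, so that $t=\eta$. Choose
$b\in C_c^2(\R)$ with
\begin{equation}\label{eq:b}
  n\tau(u)a'(u)+b'(u)=-\zeta\qquad(0\le u\le1).
\end{equation}
Put $R=K^{1/4}$ and $D=\sqrt{\zeta\eta K}$. For $x=(z,y)\in\R^n\times\R$ define
\[
  f(z,y)=a(y/D)\,q(z)+b(y/D),\qquad
  q(z)=R^2\sum_{i=1}^n\big(1-\cos(z_i/R)\big).
\]
From here on, implied constants may depend on $\tau,a,b,\zeta,\eta,d$, but not on
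$K$, $k$ or $x_0$. The $zz$ block of $\nabla^2f$ has norm at most $\max|a|<1$.
The other blocks are $O(R/D)$ and $O(R^2/D^2)$. So $f$ is $1$-smooth for large
$K$. Also $\sup|f|=O(\sqrt K)$.

The Gaussian kernel is a product, so with $v=y/D$ we have
\begin{gather*}
  f_\sigma(z,y)=a_{\sigma/D}(v)\,q_\sigma(z)+b_{\sigma/D}(v),\\
  q_\sigma(z)=R^2\sum_{i=1}^n\big(1-e^{-\sigma^2/(4R^2)}\cos(z_i/R)\big).
\end{gather*}
The radii are bounded and $a,a',b,b'$ are Lipschitz. Smoothing at radius
$\sigma_k/D$ therefore changes each of these four functions by $O(K^{-1/2})$,
uniformly. Moreover
\begin{equation}\label{eq:q}
  |q_{\sigma_k}(z)-n\tau(u_k)|\le\tfrac12\|z\|^2+O(K^{-1/2}).
\end{equation}

\paragraph{Step 5: the trajectory.}
Write $x_k=(z_k,Dv_k)$. We claim that for large $K$, every start with
$\|x_0\|\le\log K$ satisfies
\begin{equation}\label{eq:track}
  \|z_k\|\le e^{-\gamma k/2}\log K,\qquad
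  |v_k-u_k|=O(K^{-1/2}\log K)\qquad(0\le k\le K).
\end{equation}
By \eqref{eq:q} and then \eqref{eq:b}, the last coordinate obeys
\begin{align*}
  v_j-v_{j-1}
  &=-\frac1{\zeta K}\Big(n\tau(u_j)a'(v_{j-1})+b'(v_{j-1})
     +O\big(\|z_{j-1}\|^2+K^{-1/2}\big)\Big)\\
  &=\frac1K+\frac1K\,
     O\big(|v_{j-1}-u_{j-1}|+\|z_{j-1}\|^2+K^{-1/2}\big).
\end{align*}
Both bounds in \eqref{eq:track} hold at $k=0$. Suppose the first holds at all
indices below $k$. Then $\sum_{j<k}\|z_j\|^2=O(\log^2K)$. The discrete Gronwall
inequality gives the second bound at all $j\le k$, with a constant independent
of $k$. Step $j\le k$ therefore multiplies the $i$th coordinate of $z$ by
\[
  1-\eta\,a_{\sigma_j/D}(v_{j-1})\,e^{-\tau(u_j)/R^2}\,
  \frac{\sin(z_{j-1,i}/R)}{z_{j-1,i}/R}
  =1-\eta\,a(u_{j-1})+O(K^{-1/2}\log^2K),
\]
where the quotient is read as $1$ at zero. For large $K$ this factor is
positive. Its logarithm is $K(P_a(u_j)-P_a(u_{j-1}))+o(1)$, uniformly in $i$,
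$j$ and $k$. By \eqref{eq:a}, the product of the first $k$ factors is at most
$e^{-\gamma k/2}$ once the $o(1)$ term is below $\gamma/2$. This closes the
induction.

\paragraph{Step 6: the loss.}
By \eqref{eq:q}, \eqref{eq:track} and $0<a(0)\le\zeta$, we have, uniformly for
$\|x_0\|\le\log K$,
\begin{align*}
  f_{\sigma_K}(x_K)&=n\tau(1)a(1)+b(1)+o(1),\\
  f_{\sigma_0}(x_0)&\le n\tau(0)a(0)+b(0)+\tfrac\zeta2\|z_0\|^2+o(1).
\end{align*}
Equation \eqref{eq:b} gives $(n\tau a+b)'=-n\epsilon a-\zeta$ on $[0,1]$.
Together with \eqref{eq:a}, this shows that
\[
  \Lambda\ge n(\Cost-\zeta)-\zeta-\tfrac\zeta2\|z_0\|^2-o(1).
\]
The event $\|x_0\|>\log K$ has probability $o(1/K)$, and $|\Lambda|=O(\sqrt K)$
everywhere. Hence
$\liminf\mathcal E_K\ge n(\Cost-\zeta)-\zeta-\zeta ns^2/2$. Letting $\zeta\to0$
completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:restart}}

For (a), put $m=|\tau'(0)|/\tau(0)$ and $W=m\tau(0)/K$. By convexity,
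$W\ge\epsilon_1\ge\dots\ge\epsilon_K>0$ and $\epsilon_1\ge\tau(0)/K$. The
estimate \eqref{eq:delta} holds for every $k$. Also
$\epsilon_k/\tau(u_{k-1})\le\min\{1,\epsilon_1/v\}$ for
$\tau(u_k)<v\le\tau(u_{k-1})$, and this interval has length $\epsilon_k$. Thus
\[
  Q\le4\int_0^{\tau(0)}\min\{1,\epsilon_1/v\}\,dv\le4W(1+\log K).
\]
Apply Theorem~\ref{thm:upper} with $\theta_k=\epsilon_k$, or
Theorem~\ref{thm:eg}. Here $2KW/s^2=mK/2$. Since $e^{z_+}\le1+e^z$, Jensen's
inequality and \eqref{eq:moment} give
\[
  \E X_+\le\frac{LW}\eta\Big(\log2+\frac d2\log\big(1+mK/2\big)\Big).
\]
For \eqref{eq:gd} we have $\Lambda_+\le X_++Ld(\eta\tau(0)+Q/2)$, and for
\eqref{eq:eg} we have $\Lambda_+\le X_++\frac52LdQ$. Substituting the stated
step sizes proves the two bounds. The last claim follows because
$f_{\sigma_0}(x_0)\to f_{\sigma_0}(\bar x)$ in probability.

For (b), there are $0<u'<u''<1$ with $\epsilon(u')<\epsilon(u'')$. Let
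$\chi\ge0$ be a continuous bump of integral one, supported close to zero, and put
$\lambda(u)=\chi(u-u')-\chi(u-u'')$. If the support is small enough, then
$\lambda(1)=0$, $\int_0^u\lambda\ge0$ for all $u$, and
$\int_0^1\epsilon\lambda<0$.

The map $u\mapsto e^{-\tau(u)}$ is continuous, injective and positive. By the
Weierstrass theorem, for any $\gamma>0$ there is a function
$h(u)=\sum_{j=1}^Nc_je^{-j\tau(u)}$ with
$\lambda+\gamma\le h\le\lambda+2\gamma$. For small $\gamma$ it satisfies
\begin{equation}\label{eq:h}
  h(1)>0,\qquad\int_0^uh\ge\gamma u\quad(0\le u\le1),\qquad
  \int_0^1\epsilon h<0 .
\end{equation}
Let $M=\sum_j|c_j|$ and $\rho=\min\{1/(2M),\gamma/(4M^2)\}$. Define
\[
  \phi(z)=-\sum_{j=1}^N\frac{c_j}j\cos(\sqrt j\,z),\qquad
  f(x)=\rho L\sum_{i=1}^d\phi(x_i),\qquad\bar x=0 .
\]
Then $f$ is bounded and $L$-smooth. Smoothing multiplies the $j$th term of
$\phi$ by $e^{-j\sigma^2/4}$. Hence $\phi'(0)=0$, $\phi''(0)=h(1)>0$, and
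$\phi_{\sigma_0}(0)-\phi(0)=\int_0^1\epsilon h<0$. So $0$ is a strict local
minimizer with $f_{\sigma_0}(0)<f(0)$.

Put $\mu_k(z)=\phi_{\sigma_k}'(z)/z$, with $\mu_k(0)=h(k/K)$. Then
$|\mu_k|\le M$. There is $r>0$, independent of $k$ and $K$, such that
$|\mu_k(z)-h(k/K)|\le\gamma/4$ for $|z|\le2r$. Step $k$ multiplies a coordinate
$z\in[-r,r]$ by $1-\eta\rho\mu$. For \eqref{eq:gd} we have $\mu=\mu_k(z)$. For
\eqref{eq:eg} we have $\mu=\omega\,\mu_k(\omega z)$, where
$\omega=1-\eta\rho\mu_k(z)\in[1/2,3/2]$. In both cases $|\mu|\le2M$ and
$|\mu-h(k/K)|\le\gamma/4+\rho M^2\le\gamma/2$. Therefore
\[
  0\le1-\eta\rho\mu\le\exp\big(-\eta\rho\,(h(k/K)-\gamma/2)\big).
\]
By \eqref{eq:h} and the uniform continuity of $h$, there is $K_0$ such that
$\sum_{j\le k}h(j/K)\ge3\gamma k/4$ whenever $K\ge K_0$ and $k\le K$. If
$\|x_0\|\le r$, induction on $k$ now gives
$\|x_k\|\le e^{-\eta\rho\gamma k/4}\|x_0\|$. The last claim follows because
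$x_0\to0$ in probability and $0$ is a local minimizer. \qed

\end{document}
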